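# Longer unrolling improves learned initial guesses: nonlinear networks, general tasks and a sharp threshold for SOR

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that proposes initial guesses for an iterative solver can be trained through any number of solver iterations. Does training through more iterations give a smaller error at every later iteration? This has been proved for low-rank linear networks, white right-hand sides and the Jacobi method on the 1D Poisson equation. We prove that, after a finite burn-in, it holds for a broad class of nonlinear networks on arbitrary finite training sets, and for every symmetric iteration satisfying a generic non-resonance condition. Neither the burn-in nor the condition can be dropped. We then give two families that need no burn-in. One contains the known case, and the other allows any task distribution with finite second moment. Finally, for low-rank networks and white right-hand sides, we determine exactly which relaxation factors give the guarantee for red-black SOR.

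## 1 Introduction

Simulation codes often spend most of their time on long sequences of related linear systems. A neural network fitted to earlier systems can supply an initial guess for the next one, while a classical iteration remains responsible for convergence (see the survey by Meng et al. (2026)). Gradient-based meta-solving (GBMS) trains this network on the error left after a fixed number of iterations, which we call the *training depth*. Depth zero is supervised learning. Deeper training costs more, so one would like to know that it helps.

The paper *Gradient-based meta-solving and its applications to iterative methods for solving differential equations*, henceforth the GBMS paper, gives such a guarantee. Its Theorem 1 says that, for $k_1<k_2\le k$, the model trained at depth $k_2$ is at least as accurate after $k$ iterations as the model trained at depth $k_1$. It assumes the 1D Poisson matrix, the Jacobi method, white right-hand sides and a rank-constrained linear network. The authors' experiments suggest that the conclusion also holds for nonlinear networks, other task distributions and SOR.

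Their proof uses an explicit formula for the optimal network, which is unavailable for general architectures. We work instead with the optimal loss, viewed as a concave function of the weights that the solver places on its modes. This yields the guarantee for general networks beyond a finite training depth (Theorem 1), and counterexamples show that this is the right form of the statement (Proposition 3). Two structured families satisfy the guarantee from depth zero (Theorem 4). For SOR, the guarantee holds up to an explicit relaxation factor and fails infinitely often above it (Theorem 5).

## 2 Meta-solving and its burn-in

### 2.1 General formulation

A task $\tau\sim P$ is a linear system $A_\tau u_\tau=f_\tau$ in $\mathbb R^N$, with $\mathbb E\|u_\tau\|^2<\infty$. The solver iterates an affine map $\phi_\tau$ satisfying $\phi_\tau(v)-u_\tau=M_\tau(v-u_\tau)$. A meta-solver $\Psi(\cdot\,;\omega)$, $\omega\in\Omega$, provides the initial guess. Its loss after $k$ iterations is

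$$L_k(\Psi)=\mathbb E\,\big\|M_\tau^k\,(u_\tau-\Psi(\tau;\omega))\big\|^2 .$$

Throughout, $\Psi_j$ is a global minimizer of $L_j$. We assume that minimizers exist, but not that they are unique.

**Definition 1** (Burn-in). *The burn-in of $(\Psi_j)_{j\ge0}$ is the least $K\in\{0,1,\dots,\infty\}$ such that*

$$L_k(\Psi_{k_2})\le L_k(\Psi_{k_1})\qquad\text{whenever } K\le k_1<k_2\le k. \tag{1}$$

The GBMS theorem states that $K=0$ in its setting.

We call a set or function *tame* if it is globally subanalytic, that is, first-order definable from polynomials and from analytic functions restricted to compact boxes (van den Dries & Miller (1996)).

**Definition 2** (Tame problem). *A meta-solving problem is tame if there are rates $\rho_1>\dots>\rho_n>0$ and an error profile $e:\Omega\to\mathbb R^n$ such that*

$$L_k(\Psi(\cdot\,;\omega))=\sum_{l=1}^n\rho_l^k\,e_l(\omega)\qquad(k\ge N), \tag{2}$$

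*and the set $e(\Omega)$ is tame and bounded below in each coordinate. The problem is non-resonant if the only $m\in\mathbb Z^n$ with $\sum_l m_l=0$ and $\prod_l\rho_l^{m_l}=1$ is $m=0$.*

### 2.2 Classes of meta-solvers

**Example 1** (General networks). Suppose that $M_\tau$ takes finitely many values, all symmetric. The problem is tame in each of the following cases.

1. $P$ is supported on a finite training set and the network is piecewise polynomial, for example with ReLU and max-pooling. The weights may be unrestricted.
2. $P$ is supported on a finite training set, the weights lie in a compact box, and analytic operations such as tanh, GELU and softmax are also allowed.
3. $A$ and $M$ are fixed, $f$ has any compactly supported distribution, the network is analytic, and the weights lie in a compact box.
4. $A$ and $M$ are fixed, $f$ has any distribution with finite second moment, and the network is linear.

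Case 2 includes the tanh U-Net of the GBMS paper with bounded weights. Appendix A gives the details and also treats the energy norm and some non-normal iterations.

**Example 2** (Width-$r$ classes). Fix $A$, $M$ and $1\le r<N$. A class has *width $r$* if it contains all linear maps $f\mapsto Wf$ of rank at most $r$, and each of its members takes values in some affine subspace of dimension at most $r$. The linear class of the GBMS paper is one example. For bounded $f$, another is a fully connected ReLU network of any depth whose last hidden layer has width $r$ and whose other hidden layers are at least as wide.

**Example 3** (Polynomial filters). Let each $M_\tau$ be symmetric with $\|M_\tau\|<1$. Fix $m\ge1$ such that $M_\tau^m\succeq0$ for all $\tau$; any even $m$ works. The filters of order $d\ge1$ are

$$\Psi(\tau;p)=p(M_\tau^m)\,\phi_\tau^m(0),\qquad \deg p<d .$$

When $M_\tau$ is a stencil, these are linear convolutional networks. For the 1D Poisson matrix with $M=I-A/4$ and $m=1$, they are all maps $f\mapsto p(A)f$ with $\deg p<d$.

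### 2.3 Organizing related works

The closest result is the GBMS theorem. Arisaka & Li (2023) consider a different criterion, the number of iterations needed to reach a tolerance. With two tasks and one scalar weight, they show that deeper training can increase this number, and they prove an improvement guarantee for training on it directly.

Other works address neighbouring questions. Sambharya et al. (2024) bound the risk of a given warm-start network at any test depth. Ramzi et al. (2023) vary the test depth of a fixed implicit model. Pan et al. (2026) relate the memory of a predictor to its iteration budget. We know of no result that orders the optimal nonlinear networks obtained at different training depths.

Several of our tools are classical:

- Lemma 6 is a consequence of the preparation theorem of Lion & Rolin (1997), in the spirit of the valuation arguments of van den Dries & Speissegger (2002).
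- Almost all weighted sums of objectives have a unique optimal trade-off; see Klemenc & Scagliotti (2026). Widely separated weights are a familiar route to lexicographic optimization (Abernethy et al. (2024)).
- Lemma 7 is the principal component argument of Bourlard & Kamp (1988).
- Optimal polynomials for an expected spectral measure appear in Pedregosa & Scieur (2020). The sign argument in (9) comes from A. Markov's theorem on zeros of orthogonal polynomials (Szegő (1975), §6.12).
- The reduction of SOR to $2\times2$ blocks belongs to Young's theory (Young (1971)).

## 3 Guarantees for iterative methods

### 3.1 General networks

Our main result is the following. Its proof is in Appendix B.

**Theorem 1** (Improvement for tame networks). *Consider a tame problem.*

*(i) If the problem is non-resonant, then (1) holds with a finite $K$ that does not depend on the choice of minimizers. Moreover, $K$ can be chosen so that (1) is either always strict or always an equality.*

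*(ii) Without assuming non-resonance, suppose that the profile of $\Psi_j$ is a tame function of $(\rho_1^j,\dots,\rho_n^j)$. This holds if minimizers are unique, or if ties are broken by the lexicographically smallest profile. Then there is a finite $K$ such that (1) holds under the additional condition $k\ge Kk_1$.*

The theorem needs no convexity in the weights and no alignment between the data and the eigenvectors of the solver. Part (ii) applies to the undamped Jacobi method on every Poisson grid. Part (i) gives the full range $k\ge k_2$, and its hypothesis holds for almost every damping factor, as we show in Appendix A.

**Proposition 2** (Non-resonance is generic). *In Example 1, let $M_\tau=I-\beta B_\tau$ with $B_\tau$ symmetric positive definite. The problem is non-resonant for all but countably many $\beta$. If the $B_\tau$ have rational entries, it is non-resonant for all but finitely many rational $\beta$.*

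The qualifications in Theorem 1 cannot be removed. The counterexamples are in Appendix E.

**Proposition 3** (Sharpness).

*(a) Take the 1D Poisson equation with $N=7$, the Jacobi method and linear networks of rank at most $4$. This problem is tame and non-resonant. There are covariances of $f$ arbitrarily close to $I$ for which $L_k(\Psi_2)/L_k(\Psi_1)\to\infty$ as $k\to\infty$. As the covariance ranges over all positive definite matrices, the burn-in is unbounded.*

*(b) There is a tame resonant problem with symmetric $M$ and unique minimizers such that $L_{2j}(\Psi_{j+1})>L_{2j}(\Psi_j)$ for all $j\ge2$.*

By (a), an arbitrarily small correlation in the data can destroy the GBMS guarantee. By (b), non-resonance is needed in Theorem 1(i), and the condition $k\ge Kk_1$ in Theorem 1(ii) cannot be weakened to $k\ge k_1+K$.

### 3.2 Networks without burn-in

For Example 3, define the spectral measure $\nu$ on $(0,1]$ by

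$$\int h\,d\nu=\mathbb E\,\langle u_\tau,h(I-M_\tau^m)u_\tau\rangle .$$

**Theorem 4** (Improvement from depth zero).

*(a) Let $M$ be normal, and let $u_\tau$ be centered with a nonsingular covariance that commutes with $M^TM$. Then $K=0$ for every width-$r$ class and every choice of minimizers.*

*(b) For polynomial filters, $K=0$ for every task distribution and every choice of minimizers.*

*(c) In (b), suppose that $\nu$ has a density within constant factors of $x^{a-1}$ on $(0,1)$, where $a>0$. Then, uniformly in $d\ge1$ and $0\le j\le k$,*

$$L_k(\Psi_j)\asymp(d^2+dj+k)^{-a}.$$

The proof is in Appendix C. Part (a) contains the GBMS guarantee, where $u_\tau$ has covariance $A^{-2}$. Part (b) allows the matrix to vary with the task and to be correlated with the right-hand side. Part (c) measures the gain: up to constants, one training iteration is worth $d$ test iterations.

### 3.3 Application: red-black SOR

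The other solver tested in the GBMS paper is red-black SOR. Its iteration matrix is non-normal and can have complex eigenvalues. Let

$$A=I-J,\qquad J=\begin{pmatrix}0&F\\F^T&0\end{pmatrix},$$

where $F\neq0$ has nonzero singular values $1>\mu_1\ge\dots\ge\mu_{n_F}$. Up to scaling and ordering, this covers the standard finite difference Dirichlet Laplacian in any dimension. One sweep with relaxation factor $\beta\in(0,2)$ updates the first block and then the second.

**Theorem 5** (Sharp threshold for SOR). *Let $f$ be centered with covariance $I$, and take any width-$r$ class and any choice of minimizers. Put*

$$r_*=\min(r,\,N-r,\,n_F),\qquad \beta_*=\frac{2}{1+\sqrt{1-\mu_{r_*}^2}} .$$

*If $\beta\le\beta_*$, then $K=0$, and (1) is strict provided $\beta\ne1$. If $\beta>\beta_*$, then $K=\infty$.*

The proof is in Appendix D. For the 1D Poisson equation,

$$\beta_*=\frac{2}{1+\sin\big(\pi\min(r,N-r)/(N+1)\big)} .$$

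Gauss–Seidel and all under-relaxed iterations therefore satisfy the guarantee at every rank. At Young's optimal factor $2/(1+\sin(\pi/(N+1)))$, it holds only for $r=1$ and $r=N-1$.

## 4 Conclusion

For generic symmetric solvers, deeper training eventually improves, or leaves unchanged, the error of every tame network at all later iterations. For polynomial filters, and for width-$r$ classes with aligned data, this holds from depth zero. For SOR with width-$r$ classes and white data, an explicit relaxation factor separates the cases $K=0$ and $K=\infty$.

Like the GBMS theorem, our results concern global minimizers and use the same distribution for training and evaluation. Theorem 1 gives no numerical bound on $K$. By Proposition 3(a), any such bound must depend on the data.

## 5 Reproducibility statement

No result depends on numerical experiments. The appendices contain all proofs and state the external results that they use.

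## A Details of examples

**Example 1.** Let the $\rho_l$ be the distinct nonzero eigenvalues of the matrices $M_\tau^2$, and let $\Pi_{\tau,l}$ be the corresponding spectral projectors. Then (2) holds with

$$e_l(\omega)=\mathbb E\|\Pi_{\tau,l}(u_\tau-\Psi(\tau;\omega))\|^2\ge0 .$$

In case 1, $e$ is semialgebraic. In case 2, all intermediate values of the network are bounded, so $e$ is built from finitely many semialgebraic and restricted analytic functions. In case 3, the integrand extends holomorphically to a neighbourhood of the compact set of inputs and weights, so $e$ is analytic near the box. In case 4, $e$ is polynomial. Thus $e(\Omega)$ is tame in every case.

This argument and Proposition 2 apply equally when the matrices are self-adjoint in the inner product defining the loss. With the energy norm, this covers variable-coefficient Jacobi, symmetric SOR and symmetric multigrid cycles.

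Suppose instead that the nonzero eigenvalues of each $M_\tau$ are positive and semisimple, as for red-black Gauss–Seidel. Expanding the squared norm gives (2), with pairwise products of eigenvalues as rates. The $e_l$ may now be negative, but they are bounded for a continuous network with weights in a compact box. The problem is then tame as well.

*Proof of Proposition 2.* Let $x_1,\dots,x_s>0$ be the distinct eigenvalues of the $B_\tau$. The case $s=1$ is trivial. For $s\ge2$, it suffices that the numbers $1-\beta x_l$ be nonzero and multiplicatively independent. For each nonzero $m\in\mathbb Z^s$, the rational function $\prod_l(1-\beta x_l)^{m_l}$ is nonconstant, so it equals $1$ for only finitely many $\beta$. This proves the first claim.

Theorem 1 of Bombieri et al. (1999) concerns an irreducible curve in $(\overline{\mathbb Q}^{\,*})^s$ that lies in no translate of a proper algebraic subgroup. It states that the points of the curve with multiplicatively dependent coordinates have bounded height. For rational matrices the $x_l$ are algebraic, and the nonconstancy just noted lets us apply this to the curve $\beta\mapsto(1-\beta x_l)_l$. The exceptional rational $\beta$ therefore have bounded height, so there are finitely many. $\square$

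## B Proof of Theorem 1

For $\xi\in(0,\infty)^n$, write $\xi\rho^j=(\xi_l\rho_l^j)_l$. For an exponent vector $\alpha$, write $\xi^\alpha=\prod_l\xi_l^{\alpha_l}$.

We use cell decomposition for tame sets and the following form of the preparation theorem (Lion & Rolin (1997), Théorème 1). The domain of a tame function $\psi(w',w_n)$ has a finite tame partition such that, on each piece,

$$\psi(w)=a(w')\,|w_n-\theta(w')|^\lambda\,U(w). \tag{3}$$

Here $\lambda\in\mathbb Q$, the functions $a,\theta,U$ are tame, and $U$ lies between two positive constants.

**Lemma 6.** *Let $\rho_1,\dots,\rho_n>0$ be multiplicatively independent, and let $\psi:(0,\infty)^n\to\mathbb R$ be tame. There are $c\in\mathbb R$ and $\alpha\in\mathbb Q^n$ such that, for every fixed $\xi$,*

$$\psi(\xi\rho^j)=c\,(\xi\rho^j)^\alpha(1+o(1))\qquad(j\to\infty).$$

*When $c=0$, this means that the left side vanishes for large $j$.*

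*Proof.* Call a set *absorbing* if, for each $\xi$, it contains $\xi\rho^j$ for all large $j$. Applied to indicator functions, the lemma implies that every finite tame partition has an absorbing piece. We use induction on $n$, starting from the trivial case $n=0$, and extend partial functions by zero.

We first prove the statement about partitions in dimension $n$. Refine a given partition to a cell decomposition. By induction, one base cell is absorbing. The cells above it are delimited by finitely many tame functions $\zeta(w')$, and the lemma applies to each of them. By independence, $\zeta(w')/w_n$ tends to $0$ or to $\pm\infty$ along $w=\xi\rho^j$, with the same limit for all $\xi$. Hence one cell is absorbing.

Now take the absorbing piece in (3). By the same argument, $|w_n-\theta(w')|$ is asymptotic either to $w_n$ or to $|\theta(w')|$. By induction, $a|w_n-\theta|^\lambda$ therefore has the required form. For each real $t$, one of the sets $\{U\le t\}$ and $\{U>t\}$ is absorbing. Thus $U(\xi\rho^j)$ converges to a positive limit independent of $\xi$. $\square$

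We record a consequence for arbitrary positive rates. The multiplicative group that they generate is finitely generated and torsion-free, so it has a basis $\eta$, and $\rho^j$ is a monomial function of $\eta^j$. Lemma 6 therefore applies to any tame function of $\rho^j$. If that function has a finite nonzero limit, subtract the limit and apply the lemma again. In particular, if the profile $e(j)$ of $\Psi_j$ is a tame function of $\rho^j$ for large $j$, then

$$e_l(j)=b_l+c_l\,y_l^{-j}(1+o(1)), \tag{4}$$

where $y_l>0$, and either $c_l=0$ or $y_l\ne1$.

*Proof of Theorem 1(i).* Multiplying all rates by a common factor changes neither the minimizers at depths $j\ge N$ nor the comparisons between them. By non-resonance, all but countably many factors make the rates multiplicatively independent. We assume from now on that they are.

**Step 1: the optimal profile is eventually unique.** Define

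$$V(w)=\inf_{\omega\in\Omega}\langle w,e(\omega)\rangle,\qquad w\in(0,\infty)^n .$$

This function is finite, concave, tame and homogeneous of degree one. Its set $Z$ of points of non-differentiability is tame and has measure zero. It cannot be absorbing, since the countably many null sets $\rho^{-j}Z$ would then cover the orthant. Its complement is therefore absorbing.

The nonnegative function $\langle w,e(j)\rangle-V(w)$ vanishes at $w=\rho^j$. Hence $e(j)=\nabla V(\rho^j)$ for large $j$, for every choice of minimizer. In particular, (4) holds. Translating all profiles by $-b$ preserves minimizers and differences of losses, so assume $b=0$. Since profiles are bounded below,

$$c_l<0\quad\Longrightarrow\quad y_l>1. \tag{5}$$

**Step 2: the leading monomial.** Lemma 6 gives

$$V(\xi\rho^j)=c\,\xi^\alpha\bar\rho^{\,j}(1+o(1)),\qquad \bar\rho=\rho^\alpha .$$

Suppose that $c=0$. For large $j$, we have $\langle\xi\rho^j,e(j)\rangle=0$ at $\xi=\mathbf 1$. The same expression is nonnegative at the $2n$ points obtained by changing one coordinate of $\mathbf 1$ by $\pm\frac12$. Thus $e(j)=0$ for large $j$, and (1) is eventually an equality.

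Now let $c\ne0$. The function $c\xi^\alpha$ is a pointwise limit of concave homogeneous functions, so it is concave and $\sum_l\alpha_l=1$. Supergradients of pointwise convergent concave functions converge wherever the limit is differentiable (Rockafellar (1970), Theorem 24.5). At $\xi=\mathbf1$, this gives

$$\rho_l^j\,e_l(j)/\bar\rho^{\,j}\longrightarrow c\,\alpha_l . \tag{6}$$

Let $S=\{l:\alpha_l\neq0\}$. Comparison with (4) shows that $c_l=c\alpha_l$ and $y_l=\rho_l/\bar\rho\ne1$ for $l\in S$. Define

$$\Phi(t)=c\sum_{l\in S}\alpha_l\,y_l^t .$$

Then $\Phi(0)=c$ and $\Phi'(0)=c\sum_l\alpha_l\log(\rho_l/\bar\rho)=0$.

**Step 3: $\Phi$ increases strictly to $+\infty$ on $[0,\infty)$.** If $c>0$, concavity in each variable forces $\alpha_l\ge0$. Then $\Phi$ is strictly convex, and the claim follows.

If $c<0$, then $\xi^\alpha$ is convex. Two exponents $\alpha_l,\alpha_{l'}$ cannot both be positive. Otherwise, along the segment $\xi_l+\xi_{l'}=1$ with the other coordinates fixed, the function would be positive and tend to zero at both ends. So exactly one exponent, say $\alpha_i$, is positive, and $y_i>1$ by (5). Write

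$$\Phi(t)-c=|c|\,y_i^t\,\chi(t),\qquad 
\chi(t)=y_i^{-t}+\sum_{l\in S\setminus\{i\}}|\alpha_l|(y_l/y_i)^t-\alpha_i .$$

The function $\chi$ is strictly convex, and $\chi(0)=\chi'(0)=0$. Both $y_i^t$ and $\chi(t)$ are therefore positive, strictly increasing and unbounded for $t>0$. This proves the claim. In particular, $y_l>1$ for some $l\in S$.

**Step 4: uniformity in the test depth.** Put

$$D(j,k)=L_k(\Psi_j)-L_k(\Psi_{j+1})=\langle\rho^k,e(j)-e(j+1)\rangle .$$

By telescoping, it suffices to show that $D(j,k)>0$ for all large $j$ and all $k\ge j+1$. Suppose instead that $D(j,k)\le0$ along a sequence with $j\to\infty$. After passing to a subsequence, $t=k-j$ is either constant or tends to infinity.

If $t\ge1$ is constant, (6) gives

$$D(j,k)/\bar\rho^{\,k}\to\Phi(t)-\Phi(t-1)>0,$$

a contradiction.

If $t\to\infty$, let $\Lambda=\max_l|\rho_l^ke_l(j)|$. For $c_l\ne0$, (4) and (6) give

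$$\rho_l^ke_l(j)=\rho_l^ke_l(k)\,y_l^t(1+o(1))=(c\alpha_l+o(1))\,\bar\rho^{\,k}y_l^t .$$

Since $y_l>1$ for some $l\in S$, we have $\Lambda/\bar\rho^{\,k}\to\infty$. Pass to a subsequence on which $\rho_l^ke_l(j)/\Lambda\to z_l$ for every $l$. Then $z\ne0$, and $z_l=0$ unless $c_l\neq0$ and $y_l>1$. For every fixed $\xi\in(0,\infty)^n$,

$$\langle\xi\rho^k,e(j)\rangle\ge V(\xi\rho^k)=O(\bar\rho^{\,k})=o(\Lambda).$$

Thus $\langle\xi,z\rangle\ge0$ for all positive $\xi$, so every $z_l$ is nonnegative. Finally, (4) gives

$$D(j,k)/\Lambda\to\sum_{l:\,z_l\neq0}z_l\,(1-1/y_l)>0,$$

again a contradiction. $\square$

*Proof of Theorem 1(ii).* Translate the profiles so that they are nonnegative. By hypothesis, (4) holds. If all $c_l$ vanish, the profile is eventually constant and we are done. Otherwise let $i$ be the first index with $c_i\ne0$. At large training depths, the coordinates $l<i$ cancel from every comparison. Put

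$$T_k(j)=\sum_{l>i}(\rho_l/\rho_i)^ke_l(j)\ge0,\qquad \Delta=e_i(k_1)-e_i(k_2).$$

For large $k_1<k_2$, optimality of $\Psi_{k_2}$ gives

$$T_{k_2}(k_2)\le\Delta+T_{k_2}(k_1). \tag{7}$$

Letting $k_2\to\infty$ shows that $\limsup_j e_i(j)\le e_i(k_1)$ for every large $k_1$. Together with (4) and $e_i\ge0$, this forces $y_i>1$ and $c_i>0$. Hence there is $c'>0$ such that $\Delta\ge c'y_i^{-k_1}$ for all large $k_1<k_2$.

Let $\vartheta=\rho_{i+1}/\rho_i<1$, with $\vartheta=0$ if $i=n$. By (4), there is $\Gamma$ such that $\sum_le_l(j)\le\Gamma^j$ for large $j$. The case $k=k_2$ of (1) is immediate. For $k>k_2$, (7) yields

$$T_k(k_2)\le\vartheta^{k-k_2}T_{k_2}(k_2)\le\vartheta\Delta+\vartheta^k\Gamma^{k_1}.$$

Therefore

$$\frac{L_k(\Psi_{k_1})-L_k(\Psi_{k_2})}{\rho_i^k}\ge\Delta-T_k(k_2)\ge(1-\vartheta)c'y_i^{-k_1}-\vartheta^k\Gamma^{k_1}.$$

This is positive when $k_1\ge K$ and $k\ge Kk_1$, for sufficiently large $K$. $\square$

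## C Proof of Theorem 4

Let $u$ be centered with nonsingular covariance $C$, and put $G_k=C^{1/2}(M^k)^TM^kC^{1/2}$. Call an orthogonal projector $Q$ *optimal* for a symmetric matrix $G$ if it minimizes $\operatorname{tr}(GQ)$ among orthogonal projectors of its rank. By Ky Fan's principle, this means that its range is spanned by eigenvectors for the smallest eigenvalues of $G$.

**Lemma 7.** *In a width-$r$ class, every minimizer satisfies $M^j(u-\Psi_j)=(I-\Pi)M^ju$ almost surely, where $\Pi$ projects onto $r$ leading eigenvectors of $M^jC(M^j)^T$. Moreover, there is an optimal projector $Q_j$ of rank $N-r$ for $G_j$ such that*

$$L_k(\Psi_j)=\operatorname{tr}(G_kQ_j)\qquad(k\ge j).$$

*Proof.* Put $z=C^{-1/2}u$ and $T=M^jC^{1/2}$. For any $\Psi$ in the class, $M^j\Psi$ takes values in $b+\operatorname{ran}\Pi$, for some orthogonal projector $\Pi$ of rank $r$ and some $b$ with $\Pi b=0$. Thus

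$$L_j(\Psi)=\|(I-\Pi)T\|_F^2+\|b\|^2+\mathbb E\|\Pi(Tz-M^j\Psi)\|^2 .$$

The first term is at least the sum of the $N-r$ smallest eigenvalues of $TT^T$. The linear map $C^{1/2}(I-Q)z$, with $Q$ optimal for $G_j=T^TT$, has exactly this loss. A minimizer therefore has a leading projector $\Pi$, and its last two terms vanish.

A singular value decomposition of $T$ adapted to $\Pi$ gives $(I-\Pi)T=TQ_j$ with $Q_j$ optimal for $G_j$. Multiplying by $M^{k-j}$ proves the formula. $\square$

*Proof of Theorem 4(a).* By normality, $(M^k)^TM^k=(M^TM)^k$. In a common eigenbasis of $C$ and $M^TM$, the matrix $G_k$ is diagonal with entries $g_i(k)=c_i\varrho_i^k$, where $c_i>0$ and $\varrho_i\ge0$. The diagonal of $Q_j$ minimizes $\sum_i g_i(j)x_i$ over the set $\{x\in[0,1]^N:\sum_ix_i=N-r\}$.

Let $x$ and $x'$ be these diagonals at depths $k_1$ and $k_2$. Suppose that $x_a>x'_a$ and $x_b<x'_b$. Mass can be moved from $a$ to $b$ in $x$, and from $b$ to $a$ in $x'$. Optimality thus gives

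$$g_a(k_1)\le g_b(k_1),\qquad g_a(k_2)\ge g_b(k_2).$$

These inequalities imply $\varrho_a\ge\varrho_b$, and hence $g_a(k)\ge g_b(k)$ for $k\ge k_2$. This holds for every such pair $(a,b)$, and $\sum_i(x_i-x_i')=0$. Therefore $\sum_ig_i(k)(x_i-x_i')\ge0$, which is (1). $\square$

*Proof of Theorem 4(b).* Since $\phi_\tau^m(0)=(I-M_\tau^m)u_\tau$, the initial error is $R(I-M_\tau^m)u_\tau$ with $R(x)=1-xp(1-x)$. Here $R$ ranges over $1+\mathcal U$, where $\mathcal U$ is the space of polynomials of degree at most $d$ that vanish at zero. With $g(x)=(1-x)^{2/m}$ and $\nu_k=g^k\nu$, the loss is $L_k=\int R^2d\nu_k$.

If $\nu_{k_2}$ has at most $d$ support points, then $L_k(\Psi_{k_2})\le L_{k_2}(\Psi_{k_2})=0$. Assume that it has more. For $s\in[0,1]$, set

$$G=g^{k_2-k_1},\qquad w_s=1-s+sG,\qquad \langle v,v'\rangle_s=\int vv'\,w_s\,d\nu_{k_1}.$$

The minimizer $R_s$ of $\langle R,R\rangle_s$ is unique and smooth in $s$. It joins the minimizers at depths $k_1$ and $k_2$, and it satisfies

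$$\langle R_s,v\rangle_s=0\qquad(v\in\mathcal U). \tag{8}$$

Thus $R_s$ is the orthogonal polynomial of degree $d$ for the measure $xw_s\nu_{k_1}$. It has simple zeros $x_1,\dots,x_d\in(0,1)$.

The polynomials $v_i=xR_s/(x-x_i)$ form a basis of $\mathcal U$. This basis is orthogonal, because for $i\ne l$ the product $v_iv_l$ is $R_s$ times an element of $\mathcal U$. For any bounded nonincreasing function $h$, (8) also gives

$$\langle hR_s,v_i\rangle_s=\int\frac{h(x)-h(x_i)}{x-x_i}\,xR_s^2\,w_s\,d\nu_{k_1}\le0 . \tag{9}$$

For $s<1$, both $h_1=(G-1)/w_s$ and $h_2=g^{k-k_2}G/w_s$ are bounded and nonincreasing. Differentiating (8) in $s$ gives $\langle\dot R_s,v\rangle_s=-\langle h_1R_s,v\rangle_s$ for $v\in\mathcal U$. Since $\dot R_s\in\mathcal U$, expansion in the basis $(v_i)$ and (9) yield

$$\frac{d}{ds}\int R_s^2\,d\nu_k=2\langle h_2R_s,\dot R_s\rangle_s
=-2\sum_{i=1}^d\frac{\langle h_1R_s,v_i\rangle_s\,\langle h_2R_s,v_i\rangle_s}{\langle v_i,v_i\rangle_s}\le0 .$$

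Integration over $s$ proves (1). $\square$

*Proof of Theorem 4(c).* Put $b=2j/m$ and $Z=d(d+j)$. For the Jacobi weight $x^{a-1}(1-x)^b$, the minimum of $\int R^2$ over $1+\mathcal U$ is the endpoint Christoffel function (Szegő (1975), §4.5):

$$\Gamma(a)\Gamma(a+1)\,\frac{\Gamma(d+1)\,\Gamma(d+b+1)}{\Gamma(d+a+1)\,\Gamma(d+a+b+1)}\asymp Z^{-a}.$$

Comparison of densities gives $L_j(\Psi_j)\asymp Z^{-a}$.

The zeros $x_i$ of the optimal $R$ are the min-max values of $\int x^2v^2d\nu_j\big/\int xv^2d\nu_j$ over polynomials of degree less than $d$. They are therefore within constant factors of the zeros for the Jacobi weight. The latter are the zeros of ${}_2F_1(-d,d+a+b+1;a+1;x)$, whose reciprocals sum to $d(d+a+b+1)/(a+1)$.

Hence $\sum_i1/x_i=O(Z)$, and $R=\prod_i(1-x/x_i)$ lies in $[\frac12,1]$ on $[0,c/Z]$ for a small constant $c>0$. Integration over $[0,c/(Z+k)]$ gives the lower bound. For the upper bound,

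$$L_k(\Psi_j)\le\int_0^{c/Z}g^k\,d\nu+e^{-2c(k-j)/(mZ)}L_j(\Psi_j)=O\big((Z+k)^{-a}\big),$$

where we used $j\le Z$. $\square$

## D Proof of Theorem 5

We apply Lemma 7 with $C^{1/2}=A^{-1}$. Put $q=\beta-1$.

**Step 1: reduction to planes.** The singular vectors of $F$ split $\mathbb R^N$ orthogonally into $\ker J$ and $n_F$ planes, all invariant under $A$ and $M$. On $\ker J$, we have $A=I$ and $M=-qI$. On a plane with singular value $\mu$,

$$M=\begin{pmatrix}-q&\beta\mu\\-q\beta\mu&\beta^2\mu^2-q\end{pmatrix},\qquad
M^kA^{-1}=\frac1{1-\mu^2}\begin{pmatrix}p_{2k}&p_{2k-1}\\p_{2k+1}&p_{2k}\end{pmatrix}.$$

Here $p_{-1}=p_1=\mu$, $p_0=1$ and $p_{i+1}=\beta\mu p_i-qp_{i-1}$. The second formula holds because a sweep advances each column by two steps of this recurrence.

If $q=0$ and $k\ge1$, then $G_k$ vanishes on $\ker J$. On each plane it has rank one, eigenvector $(\mu,1)^T$, and eigenvalue $\mu^{4k-2}(1+\mu^2)^2/(1-\mu^2)^2$. This eigenvalue increases strictly with $\mu$. All $G_k$ with $k\ge1$ thus have the same optimal projectors, and (1) follows.

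From now on let $q\ne0$, and write

$$|q|^{-k}M^kA^{-1}=\frac1{1-\mu^2}\begin{pmatrix}a_k&s_k+b_k\\s_k-b_k&a_k\end{pmatrix},\qquad
y=\frac{\beta^2\mu^2-2q}{2|q|},\quad \gamma=\frac{1-q^2}{2|q|}>0. \tag{10}$$

The matrix $M/|q|$ has trace $2y$ and determinant $1$. So $a_k,b_k,s_k$ all satisfy $x_{k+1}=2yx_k-x_{k-1}$. Their initial values are

$$(a_0,b_0,s_0)=(1,0,\mu),\qquad (a_1,b_1,s_1)=\Big(y+\mu^2\gamma,\ \frac{\mu\beta^2(1-\mu^2)}{2|q|},\ \mu(y+\gamma)\Big).$$

In terms of Chebyshev polynomials, with $t_k=T_k(y)+\gamma U_{k-1}(y)$, this gives

$$a_k=T_k(y)+\mu^2\gamma U_{k-1}(y),\qquad b_k=b_1U_{k-1}(y),\qquad s_k=\mu t_k .$$

Taking determinants in (10) gives $a_k^2+b_k^2-s_k^2=1-\mu^2$. Direct multiplication gives

$$(1-\mu^2)^2q^{-2k}G_k=(a_k^2+b_k^2+s_k^2)I+2s_k\begin{pmatrix}-b_k&a_k\\a_k&b_k\end{pmatrix}. \tag{11}$$

The singular values of the matrix in (10) are consequently

$$\sigma_k^+=\frac{\kappa_k}{1-\mu^2},\qquad\sigma_k^-=\frac1{\kappa_k},\qquad
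\kappa_k=\sqrt{1+\mu^2(t_k^2-1)}+\mu|t_k| .$$

**Step 2: ordering the singular values.** We always have $y>-1$. Call a plane *non-oscillating* if $y\ge1$, which is equivalent to $\beta\le2/(1+\sqrt{1-\mu^2})$. On such a plane, $t_k\ge1+\gamma k$. Hence $\sigma_k^-<1<\sigma_k^+$, and $\sigma_k^-\to0$ as $k\to\infty$.

Let $\mu$ be non-oscillating and $0<\mu'<\mu$. Then $-1<y'<y$, so $|T_k(y')|\le T_k(y)$ and $|U_{k-1}(y')|\le U_{k-1}(y)$. Thus $|t_k(\mu')|\le t_k(\mu)$, and $\kappa_k(\mu')<\kappa_k(\mu)$. For every $k$, it follows that

$$\sigma_k^-(\mu)<\sigma_k^-(\mu')\le\sigma_k^+(\mu')<\sigma_k^+(\mu). \tag{12}$$

On $\ker J$, the normalized singular value is $1$.

**Step 3: the case $\beta\le\beta_*$.** Planes $1,\dots,r_*$ are non-oscillating. By Step 2, $Q_j$ projects onto the lower eigenvector of $G_j$ in each of them. On the orthogonal complement of these planes there are three cases:

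- If $r_*=r$, then $Q_j$ is the identity.
- If $r_*=N-r$, then $Q_j$ is zero.
- If $r_*=n_F$, then $Q_j$ is a projector of fixed rank in $\ker J$, where $G_k$ is scalar.

In each case, the complement contributes to $L_k(\Psi_j)$ an amount independent of $j$. Ties between equal $\mu_i$ amount to a different choice of singular vectors of $F$, and do not change the loss.

On a non-oscillating plane, $a_k>0$, $s_k>0$ and $b_k\ge0$. By (11), the upper eigenvector has angle $\pi/4+\theta_k/2$, where $\theta_k=\arctan(b_k/a_k)\in[0,\pi/2)$. The recurrence gives $a_kb_{k+1}-a_{k+1}b_k=b_1>0$, so $\theta_k$ increases strictly with $k$. Lemma 7 now gives

$$L_k(\Psi_j)-L_k(\Psi_k)=q^{2k}\sum_{i=1}^{r_*}\big(\sigma_k^+(\mu_i)^2-\sigma_k^-(\mu_i)^2\big)\sin^2\frac{\theta_k(\mu_i)-\theta_j(\mu_i)}2 .$$

This decreases strictly in $j$ for $0\le j\le k$, as required.

**Step 4: the case $\beta>\beta_*$.** Let $X$ be the sum of the non-oscillating planes. Their number $r'$ is less than $r_*$. Put $Y=X^\perp$ and $H_j=q^{-2j}G_j|_Y$. By Step 2, $Q_j=Q_j^X\oplus Q_j^Y$. Here $Q_j^X$ projects onto the $r'$ lower eigenvectors, and $Q_j^Y$ is optimal for $H_j$ with rank $N-r-r'$. All projectors on $Y$ below have this rank.

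On the plane of $\mu_{r_*}$, choose $t\in\{1,2\}$ with $s_tb_t\ne0$. This is possible because $b_1>0$, and if $s_1=0$, then $s_2=-\mu_{r_*}$ and $b_2=-2\gamma b_1$.

We claim that no projector is optimal for both $H_0$ and $H_t$. Let $Y_\pm$ be the eigenspaces of $J$ for $\pm\mu_{r_*}$, and let $Q$ be optimal for $H_0=(I-J)^{-2}|_Y$. Then $Q_0^X\oplus Q$ projects onto eigenvectors for the $N-r$ smallest eigenvalues of $J$. If $r_*=r$, its range contains $Y_-$ but not all of $Y_+$. Otherwise, its range meets $Y_-$ nontrivially and is orthogonal to $Y_+$. In either case,

$$\operatorname{rank}Q|_{Y_+}<\operatorname{rank}Q|_{Y_-}.$$

By (11), the block of $H_t$ from $Y_+$ to $Y_-$ is $-2s_tb_t/(1-\mu_{r_*}^2)^2$ times an isometry. If $Q$ commuted with $H_t$, the two ranks would therefore be equal. This proves the claim.

By compactness, there is $\delta>0$ such that $\operatorname{tr}\big(H_0(Q''-Q')\big)\ge\delta$ whenever $Q'$ is optimal for $H_0$ and $Q''$ is optimal for $H_t$.

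On $Y$, the matrix $M/q$ is diagonalizable with eigenvalues of modulus one. Its powers thus converge to $I$ along some sequence $j_i\to\infty$, and $H_{j_i+h}\to H_h$ for every fixed $h$. Fix $h\ge2$ with $\|H_h-H_0\|<\delta/(4N)$, and take

$$k_1=j_i,\qquad k_2=j_i+t,\qquad k=j_i+h .$$

Along a subsequence, $Q^Y_{k_1}\to Q'$ and $Q^Y_{k_2}\to Q''$, with limits optimal for $H_0$ and $H_t$ respectively. The contribution of $Y$ to $q^{-2k}\big(L_k(\Psi_{k_2})-L_k(\Psi_{k_1})\big)$ tends to

$$\operatorname{tr}\big(H_h(Q''-Q')\big)\ge\delta/2 .$$

The contribution of $X$ is at least

$$-q^{-2k}\operatorname{tr}(G_kQ^X_{k_1})\ge-\|(M/q)^h\|^2\sum_{l\le r'}\sigma_{k_1}^-(\mu_l)^2\longrightarrow0 .$$

Thus (1) fails for arbitrarily large $k_1$. $\square$

## E Proof of Proposition 3

*(a)* The Jacobi matrix $M=I-A/2$ has eigenvalues $\lambda_i=\cos(i\pi/8)$, $1\le i\le7$, with orthonormal eigenvectors $v_i$. The problem is tame by case 4 of Example 1. Its rates satisfy $\rho_1/\rho_2=(\sqrt2+1)/\sqrt2$ and $\rho_3/\rho_2=(\sqrt2-1)/\sqrt2$. A resonance would give $(1+\sqrt2)^{a-b}(\sqrt2)^{-a-b}=1$ with integers $(a,b)\neq(0,0)$. Taking norms in $\mathbb Q(\sqrt2)$ gives $a+b=0$, and then $a=b=0$. So the problem is non-resonant.

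For covariance $I$, the singular values of $2M^jA^{-1}$ are $|\lambda_i|^j/(1-\lambda_i)$. Their rounded values are as follows.

| | $i=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $j=1$ | 12.14 | 2.41 | 0.62 | 0 | 0.28 | 0.41 | 0.48 |
| $j=2$ | 11.21 | 1.71 | 0.24 | 0 | 0.11 | 0.29 | 0.44 |

Let $f$ be centered with covariance $I+\varepsilon(v_1v_3^T+v_3v_1^T)$, for small $\varepsilon\ne0$. The strict orderings in the table persist, and $E=\operatorname{span}(v_1,v_3)$ is invariant under $M^jCM^j$.

By Lemma 7, $\Psi_1$ leaves no error in $E$, $v_2$ or $v_7$. Thus $L_k(\Psi_1)=O(\lambda_2^{2k})$. In contrast, $M^2(u-\Psi_2)$ has positive variance along the lower eigenvector of $M^2CM^2|_E$, and none along the upper one. This $2\times2$ matrix has a nonzero off-diagonal entry, so its lower eigenvector has a nonzero $v_1$ component. Hence $L_k(\Psi_2)\ge c_\varepsilon\lambda_1^{2k}$ with $c_\varepsilon>0$, and the ratio diverges.

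For the last claim, put $\hat M=M+v_4v_4^T$ and replace $C$ by $\hat M^{-h}C\hat M^{-h}$. For $j\ge1$, the new covariance of $M^{j+h}u$ equals the old covariance of $M^ju$. The failure therefore moves to $k_1=h+1$, and $h$ is arbitrary.

*(b)* For $\omega\in[0,1]$, define polynomials $g_l$ by

$$x^{-7}(x^2\omega-1)^2\big((x\omega-1)^2+x^{-2}\big)=\sum_{l=1}^9x^{-l}g_l(\omega). \tag{13}$$

Choose $c$ such that every $g_l+c$ is positive on $[0,1]$. Take a single task with $M=\operatorname{diag}(2^{-l/2})_{l=1}^9$, $A=I-M$ and $u=0$, and let $\Psi(\omega)=\big(\sqrt{g_l(\omega)+c}\big)_{l=1}^9$. This problem is tame, and its rates $2^{-l}$ are resonant.

Up to a term independent of $\omega$, $L_k$ equals (13) at $x=2^k$. Its unique minimizer is $\omega_k=4^{-k}$. At $k=2j$, we have $x=4^j$. There, $x^7$ times (13) equals $(x-1)^2/x^2<1$ at $\omega_j$. At $\omega_{j+1}$ it is at least $\frac9{16}(x/4-1)^2$, which exceeds $1$ for $j\ge2$. $\square$
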